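# A short convergence proof for a primal-dual augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Cárdenas, Ramos, Ribeiro and Secchin introduced a primal-dual augmented Lagrangian method for nonlinear programs with continuously differentiable data. We give a short, self-contained proof of their main convergence theorem. It states that every feasible accumulation point satisfies the sequential optimality conditions PAKKT and AGP. It also states that an accumulation point is feasible and satisfies the stronger PCAKKT condition if it is a limit of successful iterations, or if one of the two penalty parameters stays bounded. The proof rests on one scalar estimate, common to equalities and inequalities. It shows that each multiplier of the method is a quadratic penalty multiplier, up to a factor between 1 and 5 and a bounded error.

**Keywords:** Nonlinear programming, Augmented Lagrangian methods, Sequential optimality conditions, Quadratic penalty.

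**AMS subject classifications:** 90C30, 90C46, 65K05

## 1 Introduction

Consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$.

Without a constraint qualification, the limit points of an algorithm for (NLP) may violate the Karush-Kuhn-Tucker (KKT) conditions. Sequential optimality conditions describe what such points do satisfy. The basic one is the approximate KKT condition [4]. Its refinements include the approximate gradient projection condition (AGP) [10], the complementary approximate KKT condition (CAKKT) [5] and the positive approximate KKT condition (PAKKT) [3].

Andreani, Cárdenas, Ramos, Ribeiro and Secchin [2] defined the PCAKKT condition, which asks one sequence to be both PAKKT and CAKKT. They showed that feasible limit points of the safeguarded Powell-Hestenes-Rockafellar (PHR) method [1, 7] satisfy it under a Łojasiewicz-type inequality. They then designed a primal-dual method, building on [8], whose analysis needs no such inequality. Their main result [2, Theorem 7] concerns this method. Its proof uses six lemmas and three further theorems of that paper. It splits the iterations into four classes for each active inequality, and establishes complementarity separately in three regimes of the parameters.

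We know of no other proof of this theorem. Related work includes a weighted form of CAKKT [11], and recent analyses of the PHR method with growing safeguards [6] and under a Polyak-Łojasiewicz inequality [9].

Our proof eliminates the auxiliary dual variables once, by a two-sided bound. Let $v$ be the signed violation of a constraint, $w$ its multiplier, $\rho$ and $\nu$ the penalty parameters, and $C$ the complementarity measure of the method. Along any convergent subsequence,

$$w=\omega\rho v+O(1)\ \text{ with }\ 1\le\omega\le5,\qquad\qquad (1-\nu C)\,\rho v^2\le 2C+O(|v|).$$

The first relation gives PAKKT and AGP at feasible limits, and reduces PCAKKT to $\rho v^2\to0$. The second gives $\rho v^2\to0$ when $\rho\to\infty$, $C\to0$ and $\nu C$ stays below a constant less than 1.

### 1.1 Contributions and organization of the paper

- In Section 2, *we isolate a property of multiplier sequences that yields the sequential conditions*. This section involves no algorithm. It streamlines arguments from [2, 3], credited where they appear.
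- In Section 3, *we recover the PHR result* [2, Theorem 6] as a first application. Apart from notation, only the short Lemma 2 is needed later.
- In Section 4, *we prove the two estimates above and deduce the main theorem*. Lemma 4 is the new ingredient. The section ends with a short proof of the result on infeasible limits [2, Theorem 8].

Section 5 contains final comments. No result of [2], or of any other paper, is used without proof.

### 1.2 Notation and terminology

We write $z_+=\max\{z,0\}$ componentwise, and $\|\cdot\|$, $\|\cdot\|_\infty$ for the Euclidean and maximum norms. Constraints and multipliers share an index $l\in\{1,\dots,m+p\}$:

$$c:=(h,g),\qquad v:=(h,g_+),\qquad w:=(\lambda,\mu),\qquad \Phi:=\|v\|^2 .$$

Set $R(x,w):=\sum_l w_l\nabla c_l(x)$. The Lagrangian $L=f+w^Tc$ has gradient $\nabla_xL=\nabla f+R$, and $\nabla\Phi(x)=2R(x,v(x))$. For a feasible point $x^*$, let

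$$A:=\{l\mid c_l(x^*)=0\},\qquad I:=\{j\mid g_j(x^*)=0\},$$

$$W:=\{(\lambda,\mu)\mid \mu\ge0,\ \mu_j=0\text{ for } j\notin I\}.$$

Thus $x^*$ is a KKT point when $\nabla_xL(x^*,w)=0$ for some $w\in W$.

## 2 Sequential optimality conditions

### 2.1 The conditions from the literature

**Definition 1** ([2, 3, 5, 10]). Let $x^*$ be feasible. For sequences $x^k\in\mathbb R^n$ and $w^k=(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$, put $\delta_k:=\|(1,w^k)\|_\infty$ and consider the requirements

$$x^k\to x^*,\qquad \nabla_xL(x^k,w^k)\to0, \tag{1}$$

$$\min\{-g(x^k),\mu^k\}\to0, \tag{2}$$

$$\sigma_k:=\sum_l|w_l^kc_l(x^k)|\to0, \tag{3}$$

$$w_l^kc_l(x^k)>0\quad\text{whenever}\quad\lim_k|w_l^k|/\delta_k>0. \tag{4}$$

The point $x^*$ is *PAKKT* if some sequences satisfy (1), (2) and (4). It is *PCAKKT* if some sequences satisfy (1), (3) and (4). It is *AGP* if, for some $x^k\to x^*$, the projection of $-\nabla f(x^k)$ onto

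$$\Omega(x^k):=\{d\mid \nabla h_i(x^k)^Td=0\ \ \forall i,\quad \nabla g_j(x^k)^Td\le(-g_j(x^k))_+\ \ \forall j\in I\}$$

tends to zero.

Condition (2) is automatic when $x^k\to x^*$ and $w^k\in W$. We discard finitely many terms of a sequence whenever convenient.

**Definition 2** ([2]). Let $\mathcal K(x,\alpha,\beta,\sigma)$ be the set of vectors $R(x,w)$ with $w\in W$,

$$\sum_l|w_lc_l(x)|\le\sigma,\qquad\text{and}\qquad w_lc_l(x)\ge\alpha\ \text{ whenever }\ |w_l|>\beta\|(1,w)\|_\infty .$$

The feasible point $x^*$ is *PCAKKT-regular* if the following holds. Whenever $x^k\to x^*$ and $\alpha_k>0$, $\beta_k\ge0$, $\sigma_k\ge0$ tend to zero, every limit of vectors chosen from $\mathcal K(x^k,\alpha_k,\beta_k,\sigma_k)$ lies in $\mathcal K(x^*,0,0,0)=\{R(x^*,w)\mid w\in W\}$.

The next fact is known [3, Lemma 2.6], [2, Theorem 2]. We prove it by the usual Carathéodory reduction.

**Lemma 1.** *A KKT point $x^*$ is PAKKT and PCAKKT.*

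*Proof.* Choose a KKT multiplier $w\in W$ with smallest support $S$. The gradients $\nabla c_l(x^*)$, $l\in S$, are linearly independent. Otherwise, moving $w$ along a linear dependence until a first coordinate vanishes would give a KKT multiplier in $W$ with smaller support.

Hence some $d$ satisfies $\nabla c_l(x^*)^Td=w_l$ for all $l\in S$. Take $x^k:=x^*+d/k$ and $w^k:=w$. For $l\in S$ we have $w_lc_l(x^k)=w_l^2/k+o(1/k)$, which is eventually positive and tends to zero. So (1)–(4) hold. $\square$

### 2.2 Sequences of penalty type

**Definition 3.** A sequence $(x^k,w^k,\rho_k)$, with $\rho_k>0$, is of *penalty type* at a feasible point $x^*$ if (1) holds, $w^k\in W$ for all large $k$, and there is a constant $B$ such that, for all $k$ and $l$,

$$w_l^k=\omega_l^k\rho_kv_l(x^k)+b_l^k,\qquad 1\le\omega_l^k\le5,\qquad|b_l^k|\le B. \tag{5}$$

**Theorem 1.** *Let $(x^k,w^k,\rho_k)$ be of penalty type at the feasible point $x^*$.*

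*(a) The point $x^*$ is PAKKT and AGP.*

*(b) If $\rho_k\Phi(x^k)\to0$, then $x^*$ is PCAKKT. If moreover $x^*$ is PCAKKT-regular, it is a KKT point.*

*Proof.* We may assume $w^k\in W$ for all $k$. If $|w_l^k|>B$, then by (5) the number $v_l(x^k)$ is nonzero, hence equal to $c_l(x^k)$, and has the sign of $w_l^k$. Thus

$$|w_l^k|>B\ \Longrightarrow\ w_l^kc_l(x^k)>0. \tag{6}$$

Since $v_lc_l=v_l^2$ and $w_l^k=0$ for $l\notin A$, (5) also gives

$$\sigma_k\le5\rho_k\Phi(x^k)+B\sum_{l\in A}|c_l(x^k)|=5\rho_k\Phi(x^k)+o(1). \tag{7}$$

For AGP, let $d^k$ be the projection of $-\nabla f(x^k)$ onto $\Omega(x^k)$, and let $r^k:=\nabla_xL(x^k,w^k)$. The convex set $\Omega(x^k)$ contains $0$, and (6) gives $\mu_j^k\le B$ whenever $g_j(x^k)<0$. Therefore

$$\|d^k\|^2\le-\nabla f(x^k)^Td^k=-(r^k)^Td^k+\sum_{j\in I}\mu_j^k\nabla g_j(x^k)^Td^k\le\|r^k\|\,\|d^k\|+B\sum_{j\in I}|g_j(x^k)|.$$

It follows that $d^k\to0$.

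If $\{w^k\}$ has a bounded subsequence, then $x^*$ is a KKT point by (1), and Lemma 1 gives the remaining claims. Otherwise $\delta_k\to\infty$, and we pass to a subsequence on which $w^k/\delta_k$ converges. Then (6) implies (4), so $x^*$ is PAKKT. Under the hypothesis of (b), (7) implies (3), so $x^*$ is PCAKKT.

Finally, let $\beta_k:=B/\delta_k$, and let $\alpha_k$ be the least of $1/k$ and the products $w_l^kc_l(x^k)$ with $|w_l^k|>B$. By (6), $\alpha_k>0$. By construction, $R(x^k,w^k)\in\mathcal K(x^k,\alpha_k,\beta_k,\sigma_k)$, and these vectors tend to $-\nabla f(x^*)$. PCAKKT-regularity therefore makes $x^*$ a KKT point. $\square$

The sign argument goes back to [3, Theorem 4.1]. The projection estimate and the last paragraph are shortened forms of arguments in [2, Theorems 3 and 4].

## 3 Convergence of the safeguarded PHR method

Both methods use constants $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and nonnegative tolerances $\varepsilon_k\to0$. Both choose safeguarded multipliers $u^k=(\bar\lambda^k,\bar\mu^k)$ with the help of the box $Y:=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and both monitor

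$$V_k:=\max\big\{\|h(x^k)\|_\infty,\ \|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty\big\}\ \ge\ \|v(x^k)\|_\infty .$$

Inactive constraints are handled by a classical observation (compare [7, Theorem 4.1]).

**Lemma 2.** *Suppose that $0\le\bar\mu_j^k\le\mu_{\max}$, and that $\rho_k\to\infty$ or $V_k\to0$. If $x^k\to x^*$ along $K$ and $g_j(x^*)<0$, then $\rho_kg_j(x^k)+\bar\mu_j^k\le0$ for all large $k\in K$.*

*Proof.* If the inequality fails at $k$, then $-g_j(x^k)=\min\{-g_j(x^k),\bar\mu_j^k/\rho_k\}\le\min\{V_k,\mu_{\max}/\rho_k\}$. The right side tends to zero, while the left side tends to $-g_j(x^*)>0$ along $K$. $\square$

**Algorithm 1** (safeguarded PHR method [1]). At iteration $k$, choose $u^k\in Y$ and find $x^k$ with $\|\nabla_xL(x^k,w^k)\|_\infty\le\varepsilon_k$, where

$$\lambda^k:=\rho_kh(x^k)+\bar\lambda^k,\qquad\mu^k:=(\rho_kg(x^k)+\bar\mu^k)_+ .$$

Keep $\rho_{k+1}=\rho_k$ if $k>1$ and $V_k\le\tau V_{k-1}$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.

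**Theorem 2** ([2, Theorem 6]). *Let $x^*$ be a feasible accumulation point of Algorithm 1. Suppose that $\Phi(x)\le\varphi(x)\|\nabla\Phi(x)\|$ near $x^*$, where $\varphi(x)\to0$ as $x\to x^*$. Then $x^*$ is PCAKKT, and it is a KKT point if it is PCAKKT-regular.*

*Proof.* Either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and $V_k\to0$. Restrict to a subsequence converging to $x^*$. The vectors $b^k:=w^k-\rho_kv(x^k)$ are bounded, so by Lemma 2 the subsequence is of penalty type. As in [5, Theorem 5.1], the vectors

$$\tfrac12\rho_k\nabla\Phi(x^k)=\nabla_xL(x^k,w^k)-\nabla f(x^k)-R(x^k,b^k)$$

are bounded. Hence $\rho_k\Phi(x^k)\le\varphi(x^k)\rho_k\|\nabla\Phi(x^k)\|\to0$, and Theorem 1(b) applies. $\square$

## 4 The shifted primal-dual method

The method of [2] has a second penalty parameter $\nu$ and an auxiliary variable $y\in\mathbb R^m\times\mathbb R^p_+$, written $(\lambda^a,\mu^a)$ there. Its augmented Lagrangian at iteration $k$ is

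$$\begin{aligned}
L_k(x,y):=f(x)&+\sum_{l\le m}\left[\frac{(\rho c_l+u_l)^2+(\rho c_l+u_l-y_l)^2}{2\rho}+\frac\nu2(y_lc_l)^2\right]\\
&+\sum_{l>m}\left[\frac{(\rho c_l+u_l)_+^2+(\rho c_l+u_l-y_l)_+^2+y_l^2}{2\rho}+\frac\nu2(y_lc_l)_+^2\right],
\end{aligned}$$

where $c_l=c_l(x)$ and $(\rho,\nu,u)=(\rho_k,\nu_k,u^k)$.

**Algorithm 2** ([2, Algorithm 2]). Fix also $a,\theta,\zeta_1^{\max}\in(0,1)$, $\nu_1>1$ and a bounded sequence $M_k\ge0$. Iteration $k$ has two steps.

*Step 1.* Choose $u^k$ with $\nu_ku^k\in Y$. Find $x^k$ and $y^k\in\mathbb R^m\times\mathbb R^p_+$ such that $\|\nabla_xL_k(x^k,y^k)\|_\infty\le\varepsilon_k$ and, with $D^k:=\nabla_yL_k(x^k,y^k)$,

$$|D_l^k|\le\frac{M_k}{\rho_k\nu_k}\quad(l\le m),\qquad\big|(y_l^k-D_l^k)_+-y_l^k\big|\le\frac{M_k}{\rho_k\nu_k}\quad(l>m). \tag{8}$$

*Step 2.* Let $C_k:=\max_l|y_l^kv_l(x^k)|$. Call the iteration *successful* if $k>1$ and

$$\max\{V_k,C_k\}\le\min\{a/\nu_k,\ \zeta_k^{\max}\}. \tag{9}$$

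In that case keep $\rho$ and $\nu$, and choose $\zeta_{k+1}^{\max}\le\theta\zeta_k^{\max}$. Otherwise keep $\zeta^{\max}$ and apply both of the following rules, with $V_0$ and $C_0$ arbitrary:

- keep $\rho$ if $V_k\le\tau V_{k-1}$, and choose $\rho_{k+1}\ge\gamma\rho_k$ if not;
- keep $\nu$ if $C_k\le\tau C_{k-1}$, and choose $\nu_{k+1}\ge\nu_k+a$ if not.

### 4.1 Global convergence analysis

We work under the following hypothesis, which does not include feasibility of $x^*$.

**Assumption A.** Algorithm 2 generates an infinite sequence, and $x^k\to x^*$ along an infinite set $K\subset\mathbb N$.

Differentiation gives $\nabla_xL_k(x^k,y^k)=\nabla_xL(x^k,w^k)$ for the multipliers $w^k$ below. When $k$ and $l$ are fixed we omit them, so that $c=c_l(x^k)$, $v=v_l(x^k)$, and so on. With $t:=\nu\rho v^2$, an equality constraint has

$$w=(\rho c+u)+(\rho c+u-y)+\nu vy^2,\qquad\rho D=(1+t)y-\rho c-u, \tag{10}$$

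and an inequality constraint has

$$w=(\rho c+u)_++(\rho c+u-y)_++\nu vy^2,\qquad\rho D=(1+t)y-(\rho c+u-y)_+ . \tag{11}$$

In particular, $\mu^k\ge0$, and (1) holds along $K$.

#### 4.1.1 Auxiliary results

The first lemma records what Step 2 does.

**Lemma 3.** *If there are infinitely many successful iterations, then $C_k\to0$ along them. If $\{\rho_k\}$ is bounded, then $V_k\to0$. If $\{\nu_k\}$ is bounded, then $C_k\to0$.*

*Proof.* Let $\eta_k:=\max\{V_k,C_k\}$ if $k$ is successful, and $\eta_k:=0$ otherwise. At the $s$-th success $\eta_k\le\theta^{s-1}$, so $\eta_k\to0$. This proves the first claim.

If $\{\rho_k\}$ is bounded, it is eventually constant, and then $V_k\le\max\{\tau V_{k-1},\eta_k\}$. Hence $\limsup V_k$ is finite and at most $\tau\limsup V_k$, so it is zero. The same argument applies to $\nu_k$ and $C_k$. $\square$

The second lemma contains all that is needed about Step 1. Set

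$$E:=\max\{|\lambda_{\min}|,|\lambda_{\max}|,\mu_{\max}\}+(1+1/\rho_1)\sup_kM_k .$$

Then, at every iteration and for every constraint,

$$|u|+M/\nu\le E/\nu\le E\qquad\text{and}\qquad M/(\rho\nu)\le E/\nu .$$

**Lemma 4.** *Under Assumption A, there is a constant $B$ such that (5) holds for all $k\in K$ and all $l$. Moreover,*

$$(1-\nu_kC_k)\,\rho_kv_l(x^k)^2\le2C_k+E|v_l(x^k)|. \tag{12}$$

*Proof.* For an inequality with $c<0$, we have $v=0$, and (11) gives

$$0\le w\le2(\rho c+u)_+\le2E. \tag{13}$$

So (5) holds with any $B\ge2E$, and (12) is trivial. For an equality, changing the signs of $c,u,y$ only changes the signs of $w$ and $D$. We may therefore assume $v=c\ge0$ for both kinds of constraint. We claim that

$$\frac{\rho c-E}{2+t}\ \le\ |y|\ \le\ \frac{\rho c}{1+t}+\frac E\nu . \tag{14}$$

For an equality, (8) and (10) give $|(1+t)y-\rho c|\le E/\nu$, which implies (14).

For an inequality, (8) reads $|\min\{y,D\}|\le M/(\rho\nu)$. In particular $\rho D\ge-M/\nu$, so (11) gives $(1+t)y\ge\rho c+u-y-M/\nu$. This implies the lower bound. Furthermore, either $y\le M/(\rho\nu)\le E/\nu$, or $\rho D\le M/\nu$ and hence $(1+t)y\le\rho c+E/\nu$. Each alternative implies the upper bound.

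*The lower bound in (14) gives (12).* Multiplying it by $(2+t)c$ and using $|y|c\le C_k$, we get

$$\rho c^2-Ec\le(2+\nu\rho c^2)\,C_k,$$

which is (12).

*The upper bound in (14) gives (5).* The number $z:=\rho c/(1+t)$ satisfies $0\le z\le\rho c$ and $\nu cz=t/(1+t)\le1$. Hence $|y|\le\rho c+E$ and

$$\nu cy^2\le2\nu cz^2+2E^2c/\nu\le2\rho c+2E^2c .$$

The three terms of $w$, in either (10) or (11), thus lie respectively in

$$[\rho c-E,\ \rho c+E],\qquad[-2E,\ 2\rho c+2E],\qquad[0,\ 2\rho c+2E^2c].$$

Adding them gives $\rho c-B\le w\le5\rho c+B$, where $B:=3E+2E^2\sup_{k\in K}\|v(x^k)\|_\infty<\infty$. This is (5). $\square$

For equalities, (14) follows from the explicit formula for $y$ in [2, Lemma 2(a)]. The point of weakening that formula to (14) is that the weaker form also covers inequalities and still suffices.

#### 4.1.2 Main convergence results

**Theorem 3** ([2, Theorem 7]). *Let Assumption A hold, and let $\underline K$ be the set of successful iterations in $K$.*

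*(a) If $\underline K$ is infinite, then $x^*$ is feasible and PCAKKT.*

*(b) Whether or not $\underline K$ is finite:*

- *(b1) if $\{\min\{\rho_k,\nu_k\}\}$ is bounded, then $x^*$ is feasible and PCAKKT;*
- *(b2) if $x^*$ is feasible, then it is PAKKT and AGP, even when $\{\min\{\rho_k,\nu_k\}\}$ is unbounded.*

*In cases (a) and (b1), $x^*$ is a KKT point if it is PCAKKT-regular.*

*Proof.* By Lemma 3, either $\rho_k\to\infty$ or $V_k\to0$. If $g_j(x^*)<0$, Lemma 2 and (13) therefore give $\mu_j^k=0$ for all large $k\in K$. Together with Lemma 4, this shows that $(x^k,w^k,\rho_k)_{k\in K}$ is of penalty type whenever $x^*$ is feasible. Theorem 1(a) now gives (b2).

In case (a), replace $K$ by $\underline K$. For both (a) and (b1), it suffices to show that

$$\rho_k\Phi(x^k)\to0\quad\text{along }K.$$

Indeed, $x^*$ is then feasible because $\rho_k\ge\rho_1$, and Theorem 1(b) gives the rest.

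If $\{\rho_k\}$ is bounded, the limit follows from $\|v(x^k)\|_\infty\le V_k\to0$. Suppose that $\rho_k\to\infty$. Then, along $K$, we have $C_k\to0$ and eventually $\nu_kC_k\le a$. In case (a) this follows from Lemma 3 and (9). In case (b1) it follows from Lemma 3, because $\{\nu_k\}$ must be bounded. By (12),

$$(1-a)\,\rho_kv_l(x^k)^2\le2C_k+E|v_l(x^k)|$$

for all $l$ and all large $k\in K$. The right side is bounded and $\rho_k\to\infty$, so $v_l(x^k)\to0$. But then the right side tends to zero, and so does $\rho_kv_l(x^k)^2$. $\square$

**Remark.** Feasibility in (b2) is tacit in [2, Theorem 7] and explicit in the lemmas used to prove it. It cannot be dropped, because PAKKT and AGP points are feasible by definition. For example, take $f=0$ and the single constraint $x^2+1=0$. The choice $x^k=0$, with $y^k$ solving $D^k=0$, is an admissible run with no successful iteration and an infeasible limit. By (b1), both penalty parameters tend to infinity in this run.

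The bound (14) also describes infeasible limits.

**Theorem 4** ([2, Theorem 8]). *Under Assumption A, $\nabla\Phi(x^*)=0$.*

*Proof.* If $\{\rho_k\}$ is bounded, then $x^*$ is feasible by Lemma 3 and the claim is clear. Let $\rho_k\to\infty$. We show that $w_l^k/\rho_k\to2v_l(x^*)$ along $K$.

If $v_l(x^*)=0$, this follows from (5). Otherwise we may assume, as in Lemma 4, that $c=c_l(x^k)$ has a positive limit. Then (14) gives $\nu|y|\le1/c+E$, so $y$ and $\nu cy^2$ are bounded. By (10) or (11), $w=2\rho c+O(1)$, as required.

Dividing $\nabla f(x^k)+R(x^k,w^k)\to0$ by $\rho_k$ now yields $2R(x^*,v(x^*))=0$. $\square$

## 5 Conclusions

Near a feasible limit point, the PHR method and the primal-dual method of [2] both generate sequences of penalty type. This alone gives PAKKT and AGP. For PCAKKT, it is then enough that $\rho_k\Phi(x^k)\to0$. The PHR method obtains this limit from a Łojasiewicz-type assumption on the problem. The primal-dual method obtains it from its own update rules, provided that the point is a limit of successful iterations or that one penalty parameter stays bounded. Like [2], we make no PCAKKT claim in the remaining case.
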